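\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cl}{\mathcal{C}_{\mathrm{lin}}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{On the Capacity Region of $K$-User Linear Deterministic Interference Channels: Binary Path Networks and a Dichotomy for Linear Precoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $K$-user multiple-input multiple-output (MIMO) linear deterministic interference channel (IC) with arbitrary channel matrices, and ask for which interference graphs its capacity can be determined. When the graph is a disjoint union of paths, we find the Shannon capacity region over every finite field of characteristic two, and show that binary linear precoding achieves it. Linear precoding is optimal on such graphs over every finite field if no source lies on the same path as its own destination. For general graphs, we prove a dichotomy for linear precoding with unlimited symbol extensions. If the largest adjacency eigenvalue of the graph is at most $2$, the linear capacity region is a rational polytope, which is computable over finite fields and number fields. For every other graph, membership in this region is undecidable, over each finite field and over the rationals. The results apply to multiple-unicast networks with a fixed linear code at the intermediate nodes.
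\end{abstract}

\section{Introduction}
In a linear deterministic interference channel (IC), each destination observes a fixed linear function of all the inputs. Xu, Zeng, Guan and Ho \cite{Xu} expressed the two-user capacity region through ranks of the channel matrices, and achieved it by linear precoding with the common and private streams of Han and Kobayashi \cite{HK}; see also \cite{EC}. Their result holds for \emph{all} matrices. This matters in network coding, where the topology forces rank deficiencies and correlations.

With more users, interference alignment is needed \cite{CJ}, and the exact results known to us restrict the matrices. Three-user MIMO channels have been studied for generic matrices of full rank \cite{WGJ,BCT} or of prescribed ranks \cite{Zeng}. Other results concern scalar channels \cite{KJ,Meng}, many-to-one channels with shift matrices \cite{BPT}, or generic symmetric many-to-one channels \cite{Sun2}. The degrees-of-freedom formulas of \cite{WSV,SB} are suprema over input distributions and do not give a finite computation.

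In this paper we keep the matrices arbitrary and fix only the graph of the interfering links. We obtain two results. First, if this graph is a union of paths and the field has characteristic two, we determine the Shannon capacity region for any number of users. Each message is split into streams indexed by segments of a path. The converse assigns to each segment a conditional mutual information, and thereby converts any code into a linear code with asymptotically the same rates. Second, we classify all graphs with respect to linear precoding. On \emph{tame} graphs a finite linear program gives the optimal region. On all other graphs, no algorithm can even decide whether all users can keep their interference-free rates. We then apply these results to multiple-unicast networks.

Several ideas come from earlier work. Segments are a form of the alignment chains of \cite{WGJ,BCT}, and the two orderings in our converse imitate the filtrations of Gelfand and Ponomarev \cite{GP}. We use the classification of quiver representations \cite{Gabriel,DR,CB} and the theory of noncommutative rank \cite{FR,IQS}. One case of that classification, the four subspace problem, was applied to distributed computation in \cite{Sun1}. Undecidability results are known for network coding \cite{Li} and for Gaussian networks at finite power \cite{Wyd}. Our reduction adapts the quiver Grassmannians of Reineke \cite{Reineke} (see also \cite{Ringel}), and follows K\"uhne and Yashfe \cite{KY} in using Kharlampovich's group \cite{Kh} to handle approximate solutions.

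Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:nc} treats multiple-unicast networks and compares with existing work, and Section~\ref{sec:end} concludes.

\emph{Notations}: All vector spaces are finite dimensional. $E^L=E\otimes\F^L$, and a matrix acts on $E^L$ by acting on each of the $L$ components. $\bar\F$ is the algebraic closure of $\F$, $\mathbf 1[\cdot]$ is an indicator, and $a^+=\max\{a,0\}$. Entropies are in base $|\F|$. Along a sequence of codes, $o(L)$ denotes a quantity whose ratio to $L$ tends to zero.

\section{System Model}\label{sec:model}
Let $\F$ be a finite field or a field of characteristic zero. There are sources $s_1,\dots,s_K$ and destinations $t_1,\dots,t_K$, with
\begin{equation}
\mathbf y_i=\sum_{j=1}^K H_{ij}\mathbf x_j,\qquad H_{ij}\in\F^{n_i\times m_j}.
\end{equation}
The matrices are constant and known to all nodes. Destination $t_i$ wants the message of $s_i$.

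An \emph{interference graph} $G$ is a bipartite graph between the sources and the destinations with no edge $s_it_i$. A channel is \emph{on} $G$ if $H_{ij}=0$ whenever $i\ne j$ and $s_jt_i$ is not an edge. We call $G$ \emph{tame} if its largest adjacency eigenvalue is at most $2$, and \emph{wild} otherwise. Equivalently, $G$ is tame if each component is a Dynkin graph ($A_n,D_n,E_6,E_7,E_8$) or an extended Dynkin graph \cite{Smith}.

A \emph{linear code} of length $L$ consists of subspaces $V_j\subseteq(\F^{m_j})^L$. With $W_i=\sum_{j\ne i}H_{ij}V_j$, user $i$ can send
\begin{equation}
k_i=\dim(H_{ii}V_i+W_i)-\dim W_i
\end{equation}
symbols without error. The \emph{linear capacity region} $\Cl$ is the closure of the set of tuples with $0\le R_i\le k_i/L$ for some linear code. For finite $\F$, the \emph{Shannon capacity region} $\mathcal C\supseteq\Cl$ is defined as usual, with independent messages, arbitrary codes and vanishing error probability.

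Replacing $\F$ by $\bar\F$ does not change $\Cl$. Indeed, a code over $\bar\F$ is defined over an extension of some finite degree $e$. Viewed over $\F$, it is a code of length $eL$ in which all dimensions are multiplied by $e$.

A \emph{pattern} $U$ is a representation of $G$: it has a vector space $U_v$ at each vertex, and a linear map $U_{ij}:U_{s_j}\to U_{t_i}$ on each edge. A homomorphism of patterns is a family of linear maps $f_v$ that commutes with the edge maps. We write $\hom=\dim\Hom$, $\underline U=(\dim U_v)_v$ and $|U|=\sum_v\dim U_v$. Every pattern is a direct sum of indecomposable ones.

The cross matrices $H_{ij}$, $i\ne j$, form a pattern $M$. A \emph{realization} of $U$ is an element $f\in\Hom(U,M)$. Destination $t_i$ sees it through the map
\[
\Omega_i(f):U_{s_i}\oplus U_{t_i}\to\F^{n_i},\quad
(v,w)\mapsto H_{ii}f_{s_i}v+f_{t_i}w .
\]
For a subspace $B\subseteq\F^{n_i}$, define
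\begin{align}
\rho_i(U,B)&=\operatorname{codim}\{z:\ \Omega_i(f)z\in B\text{ for all }f\},\\
g_i(U,B)&=\rho_i(U,B)-\dim U_{t_i}.
\end{align}
Both functions are additive over direct sums, because a realization can be chosen separately on each summand.

\section{Main Results}\label{sec:main}
Suppose first that each component of $G$ is a path, possibly a single vertex. A \emph{segment} $J$ is a set of consecutive vertices of a path that includes a source. We identify $J$ with the pattern that has $\F$ at its vertices, zero elsewhere, and identity maps on its edges. A realization of $J$ is then a family of vectors $f_v$, zero outside $J$, such that $H_{ij}f_{s_j}=f_{t_i}$ on each edge with $s_j\in J$. Letting $f$ range over these realizations, define the following subspaces of $\F^{n_i}$:
\begin{gather*}
\mathcal S_{iJ}=\{H_{ii}f_{s_i}\},\qquad \mathcal Z_{iJ}=\{f_{t_i}\},\\
\mathcal D_{iJ}=\{H_{ii}f_{s_i}+f_{t_i}\}.
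\end{gather*}

\begin{theorem}\label{th:path}
Let every component of $G$ be a path. Assume that
\begin{itemize}
\item[(a)] $\F=\F_2$, or
\item[(b)] $\F$ is finite, and $s_i$ and $t_i$ lie in different components for every $i$.
\end{itemize}
Then every channel on $G$ has $\mathcal C=\Cl$. This region consists of the nonnegative tuples for which there are weights $x_J\ge0$ such that
\begin{align}
R_i\le\dim B&+\sum_J x_J\,\mathbf 1[\mathcal S_{iJ}\not\subseteq B\text{ and }\mathcal D_{iJ}\not\subseteq B]\nonumber\\
&-\sum_{J\ni t_i}x_J\,\mathbf 1[\mathcal Z_{iJ}\subseteq B]\label{eq:path}
\end{align}
for all $i$ and all subspaces $B\subseteq\F^{n_i}$.
\end{theorem}

A channel over $\F_{2^m}$ is a binary channel on the same graph. Thus (a) covers all finite fields of characteristic two, with codes that are linear over $\F_2$. In \eqref{eq:path} we may replace $B$ by the sum of those spaces $\mathcal S_{iJ},\mathcal Z_{iJ},\mathcal D_{iJ}$ that it contains. The region is therefore determined by a finite list of ranks.

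\begin{theorem}\label{th:dich}
(a) If $G$ is tame, then for every channel on $G$ the region $\Cl$ is a polytope with rational vertices. If $\F$ is finite or a number field, an algorithm computes it from $G$ and the channel matrices.

(b) Fix any wild graph $G$, and let $\F$ be a fixed finite field or $\mathbb Q$. No algorithm decides, given a channel on $G$, whether
\begin{equation}\label{eq:corner}
(\rank H_{11},\dots,\rank H_{KK})\in\Cl .
\end{equation}
\end{theorem}

The achievability in Theorem~\ref{th:path} and the proof of Theorem~\ref{th:dich}(a) use a description of $\Cl$ that is valid on every graph.

\begin{theorem}\label{th:formula}
For every channel, $\Cl$ is the closure of the set of nonnegative tuples for which there are weights $x_U\ge0$, on finitely many indecomposable patterns, such that
\begin{equation}\label{eq:LP}
R_i\le\dim B+\sum_U x_U\,g_i(U,B)
\end{equation}
for all $i$ and all subspaces $B\subseteq\F^{n_i}$.
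\end{theorem}

\subsection{Achievability}\label{sec:ach}
We show that, for any weights, linear codes approach or exceed the minimum over $B$ of the right side of \eqref{eq:LP}, for all users at once. Since $g_i(U,B)$ is bounded in $B$, we may assume that the weights are integer multiples of $1/L$. Form the direct sum in which each pattern has multiplicity $L$ times its weight, and call this sum $U$. Put
\[
\mu_i=\min_B\{L\dim B+\rho_i(U,B)\}.
\]

Let $\mathcal A_i$ be the linear space of matrices obtained by stacking $L$ matrices $\Omega_i(f)$, each with its own realization $f$. Take a subspace $S$ of their domain, and let $B$ be the span of all $\Omega_i(f)S$. Then $\mathcal A_iS=B^L$ and $\operatorname{codim}S\ge\rho_i(U,B)$, so
\begin{equation}\label{eq:shrunk}
\operatorname{codim}S+\dim\mathcal A_iS\ge\mu_i .
\end{equation}
This remains true over $\bar\F$. The left side is submodular in $S$, so the sum of all its minimizers is a minimizer. That subspace is Galois invariant, and hence defined over $\F$.

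Let $f^1,\dots,f^h$ be a basis of $\Hom(U,M)$. By \eqref{eq:shrunk} and Fact~\ref{f:nc} in Appendix~\ref{app:facts}, there is a $d$ such that, for each $i$, some $Ld\times d$ matrices $\Xi_1,\dots,\Xi_h$ over $\bar\F$ satisfy
\[
\rank\sum_l\Omega_i(f^l)\otimes\Xi_l\ge d\mu_i .
\]
Each of these $K$ conditions defines a nonempty Zariski open set, so one choice satisfies all of them.

Now $f=\sum_lf^l\otimes\Xi_l$ is a homomorphism $U^d\to M^{Ld}$. Choose $V_j=\operatorname{im}f_{s_j}$. Since $W_i\subseteq\operatorname{im}f_{t_i}$,
\begin{align*}
k_i&\ge\dim(H_{ii}V_i+\operatorname{im}f_{t_i})-\dim\operatorname{im}f_{t_i}\\
&\ge d(\mu_i-\dim U_{t_i}).
\end{align*}
Dividing by $Ld$ and returning from $\bar\F$ to $\F$ proves the achievability in Theorem~\ref{th:formula}.

Under the hypotheses of Theorem~\ref{th:path}, a segment has
\begin{align}
\rho_i(J,B)={}&\mathbf 1[\mathcal S_{iJ}\not\subseteq B\text{ and }\mathcal D_{iJ}\not\subseteq B]\nonumber\\
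&+\mathbf 1[\mathcal Z_{iJ}\not\subseteq B].\label{eq:rhoJ}
\end{align}
This is immediate if $J$ contains at most one of $s_i,t_i$. Otherwise $\F=\F_2$. The subspace defining $\rho_i$ then contains $(1,0)$, $(0,1)$ or $(1,1)$ exactly when $B$ contains $\mathcal S_{iJ}$, $\mathcal Z_{iJ}$ or $\mathcal D_{iJ}$, respectively. Checking the five subspaces of $\F_2^2$ gives \eqref{eq:rhoJ}. Hence \eqref{eq:path} is \eqref{eq:LP} restricted to segments, and its region lies in $\Cl$.

\subsection{Proof of the converses}
\subsubsection{Linear codes on any graph}
The spaces $V_j,W_i$ of a linear code form a subpattern $U\subseteq M^L$. The $L$ coordinate projections are realizations of $U$. Thus $(v,w)\mapsto H_{ii}v+w$ has rank at most $\rho_i(U,B)$ modulo $B^L$, which gives
\[
k_i\le L\dim B+g_i(U,B).
\]
Decompose $U$ and divide the multiplicities by $L$. This completes the proof of Theorem~\ref{th:formula}.

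\subsubsection{Arbitrary codes on paths}
Fix any code of length $L$. Let $T_v$ be the block of inputs if $v$ is a source, and the block of total interference if $v$ is a destination. The signals at the sources are independent. Number the vertices of each path consecutively. For a segment $J=[a,b]$, let $O_J$ consist of the following signals on its path:
\begin{itemize}
\item $T_v$ for the destinations $v$ with $a<v<b$;
\item all $T_v$ with $v<a$, if $a$ is a source;
\item all $T_v$ with $v>b$, if $b$ is a source.
\end{itemize}
The weight that we assign to $J$ is
\begin{equation}
w_J=I(T_a;T_b\mid O_J)\ge0 .
\end{equation}
It is unchanged if the path is reversed.

These weights satisfy a chain rule around every source $\sigma$. Form the \emph{right list} of vertices $v\ge\sigma$: first the destinations in increasing order, and then the sources in decreasing order, ending with $\sigma$. Form the \emph{left list} of vertices $v\le\sigma$ as its mirror image. Let $\mathsf R_b$ be the signals that precede $b$ in the right list, and $\mathsf L_a$ those that precede $a$ in the left list. Then $O_{[a,b]}=(\mathsf L_a,\mathsf R_b)$ whenever $a\le\sigma\le b$. Consequently,
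\begin{equation}\label{eq:chain}
I(T_a;\mathsf R_b\mid\mathsf L_a)=\sum_{b'\text{ preceding }b}w_{[a,b']},
\end{equation}
and the same identity holds for the entire right list.

For a destination $t$, write $T_t=Z'+Z''$ for the contributions of $t-1$ and $t+1$. An absent neighbor contributes zero. The chain rule around $t-1$ shows that the segments with right end $t$ have total weight
\[
I(T_{t-1};T_t)=H(T_t)-H(Z'').
\]
Around $t+1$, the left list without its last entry is equivalent to $Z''$ together with the inputs to the left of $t$. Its mutual information with the entire right list is $H(Z'')$. This is the total weight of the segments that contain both $t$ and $t+1$. Therefore
\begin{equation}\label{eq:total}
\sum_{J\ni t}w_J=H(T_t).
\end{equation}

\begin{lemma}\label{lem:hidden}
Let $\sigma<\sigma'$ be sources on one path, and let $A,A'$ be matrices. Call a segment $J\ni\sigma$ \emph{hidden} if
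\begin{itemize}
\item[(i)] $Af_\sigma=0$ for all realizations $f$ of $J$, or
\item[(ii)] $\sigma'\in J$ and $Af_\sigma+(-1)^{(\sigma'-\sigma)/2}A'f_{\sigma'}=0$ for all realizations $f$ of $J$.
\end{itemize}
Then
\[
I(T_\sigma;AT_\sigma+A'T_{\sigma'})\le\sum_{J\ni\sigma,\ J\text{ not hidden}}w_J .
\]
With $\sigma'$, $A'$ and (ii) omitted, the same bound holds for $H(AT_\sigma)$.
\end{lemma}
\begin{IEEEproof}
Put $Y=AT_\sigma+A'T_{\sigma'}$. Suppose that two input tuples give the same value of $O_J$, and let $u_v$ be their difference at source $v$. In each channel use, the vectors $f_v=(-1)^{(v-\sigma)/2}u_v$, at the sources $v\in J$, extend to a realization of $J$. Indeed, their images agree at the interior destinations of $J$, and vanish at any adjacent destination outside $J$.

In case (ii), it follows that $Y$ is a function of $O_J$, and we set $\tilde Y=Y$. In case (i), $AT_\sigma$ is a function of $O_J$. We then set $\tilde Y=AT_\sigma+A'\tilde T$, where $\tilde T$ is a fresh independent copy of $T_{\sigma'}$. In both cases $\tilde Y$ is generated from $O_J$ and independent randomness. It also has the same joint law with the left list as $Y$ does.

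Since the left list includes $T_\sigma$,
\begin{equation}\label{eq:columns}
I(T_\sigma;Y)\le\sum_{a\le\sigma}I(T_a;Y\mid\mathsf L_a).
\end{equation}
Fix $a$, and let $b$ be the first vertex of the right list for which $[a,b]$ is hidden. Using the variable $\tilde Y$ of that segment,
\[
I(T_a;Y\mid\mathsf L_a)=I(T_a;\tilde Y\mid\mathsf L_a)\le I(T_a;\mathsf R_b\mid\mathsf L_a).
\]
By \eqref{eq:chain}, the right side is a sum of weights of segments $[a,b']$ that are not hidden.

If there is no such $b$, we use that $Y$ is independent of the left list given $T_\sigma$. This gives
\[
I(T_a;Y\mid\mathsf L_a)\le I(T_a;T_\sigma\mid\mathsf L_a)\le\sum_{b'\ge\sigma}w_{[a,b']},
\]
and again no segment in the sum is hidden. Substitution in \eqref{eq:columns} proves the first claim. The second follows from the same argument with $Y=AT_\sigma$.
\end{IEEEproof}

Now fix $i$ and $B$. Put $s=s_i$, $t=t_i$ and $Y_i=H_{ii}T_s+T_t$, and let $\pi$ be the quotient map modulo $B$. We bound the two terms of
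\begin{equation}\label{eq:split}
H(\pi Y_i)=H(\pi T_t)+I(T_s;\pi Y_i).
\end{equation}

For the first term, write
\[
H(\pi T_t)=H(\pi Z'')+I(T_{t-1};\pi Z'+\pi Z'').
\]
Apply Lemma~\ref{lem:hidden} to $H(\pi Z'')$ with $\sigma=t+1$. It counts only segments that contain $t+1$ and have $\mathcal Z_{iJ}\not\subseteq B$. Apply it to the mutual information with $\sigma=t-1$ and $\sigma'=t+1$. Segments that contain both sources are hidden by (ii). The others are hidden by (i) unless $\mathcal Z_{iJ}\not\subseteq B$. No segment is counted twice, so
\begin{equation}\label{eq:term1}
H(\pi T_t)\le\sum_Jw_J\mathbf 1[\mathcal Z_{iJ}\not\subseteq B].
\end{equation}

For the second term, we claim that
\begin{equation}\label{eq:term2}
I(T_s;\pi Y_i)\le\sum_Jw_J\mathbf 1[\mathcal S_{iJ}\not\subseteq B\text{ and }\mathcal D_{iJ}\not\subseteq B].
\end{equation}
If $s$ and $t$ lie on different paths, bound the left side by $H(\pi H_{ii}T_s)$ and apply Lemma~\ref{lem:hidden}. In this case $\mathcal D_{iJ}=\mathcal S_{iJ}$ for every $J\ni s$.

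Otherwise $\F=\F_2$, and after reversing the path we may assume $s<t$. Then $s<t-1$, because $st$ is not an edge. By data processing,
\[
I(T_s;\pi Y_i)\le I(T_s;\pi H_{ii}T_s+\pi Z').
\]
Apply Lemma~\ref{lem:hidden} with $\sigma=s$ and $\sigma'=t-1$. A segment $J\ni s$ with $\mathcal S_{iJ}\subseteq B$ is hidden by (i). One with $\mathcal D_{iJ}\subseteq B$ is hidden by (ii) if it contains $t$, and by (i) if it does not. This proves \eqref{eq:term2}.

Combining \eqref{eq:rhoJ} and \eqref{eq:split}--\eqref{eq:term2} gives $H(\pi Y_i)\le\sum_Jw_J\rho_i(J,B)$. With \eqref{eq:total}, we obtain
\begin{align*}
I(T_s;Y_i)&=H(Y_i)-H(T_t)\\
&\le L\dim B+\sum_Jw_J\,g_i(J,B).
\end{align*}
Thus the tuple $(I(T_{s_i};Y_i)/L)_i$ satisfies \eqref{eq:path} with $x_J=w_J/L$. The region \eqref{eq:path} is a projection of a polyhedron, so it is closed. Fano's inequality completes the proof of Theorem~\ref{th:path}.

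\subsection{Tame graphs}
We now prove Theorem~\ref{th:dich}(a). We may assume that $\F$ is algebraically closed. The task is to reduce \eqref{eq:LP} to finitely many patterns, uniformly in $B$.

\begin{lemma}\label{lem:hom}
There is an integer $\beta\ge|M|$, computable from the channel dimensions, with the following property. For each $i$ and $B$ there are a pattern $N$ with $|N|\le\beta$, an integer $c\ge0$ and a linear form $\ell$ such that, for all $U$,
\[
g_i(U,B)=\ell(\underline U)-\hom(N,U)+c\hom(U,M).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:hom}.
\end{IEEEproof}

An indecomposable pattern is supported on one component. A Dynkin component has only finitely many, by Fact~\ref{f:dynkin}. Consider an extended Dynkin component, with the notation of Fact~\ref{f:euclid}. Let $N_l$ and $M_l$ run over the indecomposable summands of $N$ and $M$ on this component, and put
\[
g_i^\infty(B)=\ell(\delta)-\sum_l\langle N_l,\delta\rangle^++c\sum_l\langle\delta,M_l\rangle^+ .
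\]

First let $U$ lie in a tube of period one that contains no summand of $M$. Then $\underline U=k\delta$ for some $k$, and Fact~\ref{f:euclid}(iii) gives
\begin{align*}
\hom(U,M)&=k\sum\nolimits_l\langle\delta,M_l\rangle^+,\\
\hom(N,U)&\ge k\sum\nolimits_l\langle N_l,\delta\rangle^+.
\end{align*}
Hence
\begin{equation}\label{eq:discard}
g_i(U,B)\le k\,g_i^\infty(B)\quad\text{for all }i,B.
\end{equation}

The remaining indecomposables form finitely many rays $U_0,U_1,\dots$ with $\underline U_k=\underline U_0+k\kappa\delta$ and $\kappa\ge1$. Outside the tubes this is Fact~\ref{f:euclid}(i). In each of the finitely many remaining tubes, we form a ray by fixing the socle and increasing the length by one period at each step. We claim that
\begin{equation}\label{eq:affine}
g_i(U_{k+1},B)=g_i(U_k,B)+\kappa\,g_i^\infty(B)
\end{equation}
for all $i,B$ and all $k\ge\beta|U_0|$.

If $N_l$ and the ray do not lie in a common tube, then
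\[
\hom(N_l,U_k)=\big(\langle N_l,U_0\rangle+k\kappa\langle N_l,\delta\rangle\big)^+ .
\]
Since $|\langle N_l,U_0\rangle|\le\beta|U_0|$, this increases by $\kappa\langle N_l,\delta\rangle^+$ at each step in the stated range.

If they lie in a common tube, then $U_k$ is longer than $N_l$. Every map $N_l\to U_k$ lands in the unique subobject of $U_k$ with the same length as $N_l$. The isomorphism class of this subobject does not depend on $k$. The increment is therefore zero, and so is $\langle N_l,\delta\rangle$.

The same arguments, with quotients in place of subobjects, apply to $\hom(U_k,M_l)$. Lemma~\ref{lem:hom} now gives \eqref{eq:affine}.

Keep in \eqref{eq:LP} all indecomposables of the Dynkin components, and the members $U_k$ of each ray with $k\le\beta|U_0|+1$. For each extended Dynkin component, add one term $x_\infty g_i^\infty(B)$ with $x_\infty\ge0$. The coefficients are bounded integers, so only finitely many distinct inequalities occur. They define a rational polyhedron of rate tuples.

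By \eqref{eq:discard}, \eqref{eq:affine} and Theorem~\ref{th:formula}, this polyhedron contains $\Cl$. Conversely, $g_i(U_k,B)/(k\kappa)\to g_i^\infty(B)$ uniformly in $B$. Section~\ref{sec:ach} therefore shows that the polyhedron is contained in $\Cl$, which is bounded.

Finally, the algebraic closure of a finite field or of $\mathbb Q$ is a computable field. Over it, we can decompose $M$ and find the simple objects of the retained tubes by exhaustive search. The retained patterns are then constructed by reflection functors and nonsplit extensions, and \eqref{eq:affine} expresses $g_i^\infty$ through two of them. Whether a given integer vector of coefficients occurs for some $B$ is a question about finitely many polynomial equations and inequations, and elimination decides it. This produces the linear program and completes the proof of Theorem~\ref{th:dich}(a).

\subsection{Wild graphs}
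We now prove Theorem~\ref{th:dich}(b), by reduction from the following problem.

\begin{lemma}\label{lem:group}
Let $\F$ be a fixed finite field or $\mathbb Q$. Given spaces $\Theta_0\subseteq E_0$ and linear maps $b_1,\dots,b_r$ of $E_0$, it is undecidable whether there is a sequence of lengths $L$ and complements $V_*$ of $\Theta_0^L$ in $E_0^L$ such that
\begin{equation}\label{eq:inv}
\dim(V_*+b_kV_*)=\dim V_*+o(L)\quad\text{for all }k .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:group}.
\end{IEEEproof}

\subsubsection{From patterns to channels}
Let $P$ be a pattern on $G$, with a subspace $\Theta_v\subseteq P_v$ at each vertex. Give user $i$ the input space $P_{s_i}\oplus\Theta_{t_i}$ and the output space $P_{t_i}\oplus(P_{s_i}/\Theta_{s_i})$. Its direct link is $(x,y)\mapsto(y,x+\Theta_{s_i})$. The cross links are the maps of $P$, acting between the first summands.

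This channel satisfies \eqref{eq:corner} if and only if there is a sequence of subpatterns $U\subseteq P^L$ with
\begin{equation}\label{eq:trans}
\begin{aligned}
\operatorname{codim}(U_s+\Theta_s^L)&=o(L)&&\text{at each source }s,\\
\dim(U_t\cap\Theta_t^L)&=o(L)&&\text{at each destination }t.
\end{aligned}
\end{equation}
Given $U$, we use $V_i=U_{s_i}\oplus\Theta_{t_i}^L$. Given a code, we let $U_{s_i}$ be the projection of $V_i$ to $P_{s_i}^L$, and $U_{t_i}=W_i$. Then $L\rank H_{ii}-k_i$ is at least the sum of the two quantities in \eqref{eq:trans} at $s_i$ and $t_i$.

\subsubsection{A family of regular patterns}
A wild component contains an induced extended Dynkin graph $Q$: take a shortest cycle, or an extended Dynkin subtree if there is no cycle. It also has a vertex $z\notin Q$ adjacent to some $v_0\in Q$. We use only $Q$ and the edge $zv_0$, and set all other spaces and maps to zero.

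We recall a standard functor $\Phi$ from $\F[\lambda]$-modules to patterns on $Q$ \cite{DR}. Choose a vertex $q$ with $\delta_q=1$. The Dynkin graph $Q-q$ has an indecomposable pattern $\Lambda$ whose dimension vector is the restriction of $\delta$, and whose endomorphisms are scalars. The spaces of $\Lambda$ at the neighbors of $q$ have total dimension two.

Let $\Phi(E)$ be $\Lambda\otimes E$ away from $q$, and $E$ at $q$. Join these by the pair $(1,\lambda)$, read as a map $E\to E^2$ or $E^2\to E$ according to the type of $q$. Then $\Phi(E)_v=E^{\delta_v}$, and $\Phi$ is exact, full and faithful.

Let $p$ be an irreducible quadratic over $\F$, and let $\F'=\F[\lambda]/(p)=\F(\alpha)$. The pattern $\Phi(\F')$ is indecomposable and regular, with endomorphism field $\F'$. This field acts faithfully on its regular socle, so its tube has period one. It has no nonzero nilpotent endomorphism, so it is the simple object of that tube.

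Suppose now that a power of $p$ annihilates $E$. Then $\Phi(E)$ is regular, and \emph{each of its regular subpatterns equals $\Phi(V)$ for a submodule $V\subseteq E$}. Indeed, a nonzero regular subpattern contains a copy of $\Phi(\F')$. By fullness this copy comes from a submodule, and we pass to the quotient and induct.

\subsubsection{The construction}
Take an instance of Lemma~\ref{lem:group}. Put $h=r+1$, $E_1=E_0\otimes\F'$ and $\Theta_1=\Theta_0\otimes\F'$, and let
\[
E=E_1[u]/(u^{2h}),\qquad \Theta=\Theta_1[u]/(u^{2h}).
\]
Let $\lambda$ act on $E$ as $\alpha+u$. A power of $p$ annihilates $E$. The nilpotent part $u$ is a polynomial in $\lambda$, so all submodules are invariant under $u$. Define
\[
b(u)=1+\sum_{k=1}^rb_ku^k,\quad S=\{b(u)e+u^he':e,e'\in E_1\}.
\]
On $Q$, take $P=\Phi(E)$ and $\Theta_v=\Theta^{\delta_v}$. At $z$ there are two cases.
\begin{itemize}
\item If $z$ is a source, let $P_z=S$, included in the first copy of $E$ in $P_{v_0}$. Let $\Theta_z$ be the part of $S$ with $e,e'\in\Theta_1$.
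\item If $z$ is a destination, let $P_z=E/S$, which receives the first copy of $E$ in $P_{v_0}$. Identify $E/S$ with the polynomials whose coefficients at $u^0$ and $u^h$ vanish. Let $\Theta_z$ consist of those with all coefficients in $\Theta_1$.
\end{itemize}

Suppose that \eqref{eq:inv} can be met. Let $V\subseteq E^L$ consist of the polynomials with coefficients in $V_*\otimes\F'$, and take $U=\Phi(V)$ on $Q$. There $U_v$ is a complement of $\Theta_v^L$. If $z$ is a source, take $U_z=V\cap S^L$. It contains $b(u)e+u^he'$ for all $e'\in V_*\otimes\F'$ and all $e$ in a subspace of $V_*\otimes\F'$ of codimension $o(L)$. If $z$ is a destination, let $U_z$ be the image of $V$. Its coefficients lie in $(V_*+\sum_kb_kV_*)\otimes\F'$. In both cases \eqref{eq:trans} holds.

\subsubsection{Recovering an almost invariant subspace}
Conversely, suppose that $U$ satisfies \eqref{eq:trans}, and put $\mu=L\dim(E_1/\Theta_1)$. On $Q$, we have
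\[
\dim U_s\ge2h\mu\delta_s-o(L),\qquad\dim U_t\le2h\mu\delta_t+o(L).
\]
Since $\langle\delta,\delta\rangle=0$, it follows that
\[
\langle U|_Q,\delta\rangle=\sum_t\delta_t\dim U_t-\sum_s\delta_s\dim U_s\le o(L).
\]
The pattern $U|_Q$ embeds in a regular one, so it has no preinjective summand. Write $U|_Q=U'\oplus U''$, with $U'$ preprojective and $U''$ regular. By Fact~\ref{f:euclid}(iii),
\[
\hom(U',\Phi(E))=\dim E\cdot\langle U',\delta\rangle=o(L).
\]
The homomorphisms $U'\to\Phi(E)$ separate the vectors of $U'$. A basis of them therefore embeds $U'$ in $o(L)$ copies of $\Phi(E)$, and so $|U'|=o(L)$.

We know that $U''=\Phi(V)$ for a submodule $V\subseteq E^L$. Applying \eqref{eq:trans} at a source and at a destination of $Q$ gives
\begin{equation}\label{eq:V}
\operatorname{codim}(V+\Theta^L)=o(L),\quad\dim(V\cap\Theta^L)=o(L).
\end{equation}
In particular, $\dim V=2h\mu+o(L)$. At $z$, condition \eqref{eq:trans} gives $\dim U_z\ge2\mu-o(L)$ in the source case, and $\dim U_z\le(2h-2)\mu+o(L)$ in the destination case. Either way,
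\begin{equation}\label{eq:VS}
\dim(V\cap S^L)\ge2\mu-o(L).
\end{equation}

Let $V^{(k)}\subseteq E_1^L$ be the space of coefficients of $u^k$ among the elements of $V\cap u^kE^L$. Invariance under $u$ gives
\[
V^{(0)}\subseteq\dots\subseteq V^{(2h-1)}=:V_* .
\]
By \eqref{eq:V}, $V^{(0)}+\Theta_1^L$ has codimension $o(L)$ and $V_*\cap\Theta_1^L$ has dimension $o(L)$. Thus $V_*$ differs from a complement of $\Theta_1^L$ in $o(L)$ dimensions, and $\dim V_*=\mu+o(L)$.

Consider the map $b(u)e+u^he'\mapsto e$ on $V\cap S^L$. Its image $V'$ lies in $V^{(0)}$. Its kernel is identified with $V''=\{e':u^he'\in V\}\subseteq V^{(h)}$. By \eqref{eq:VS}, both $V'$ and $V''$ have codimension $o(L)$ in $V_*$.

For $e\in V'$, multiplication by $u^h$ shows that $u^hb(u)e\in V$. If $e,b_1e,\dots,b_{k-1}e\in V''$, we can subtract the corresponding terms within $V$, and conclude that $b_ke\in V^{(h+k)}\subseteq V_*$. The further requirement $b_ke\in V''$ removes only $o(L)$ dimensions. By induction on $k$, the space $V_*$ satisfies \eqref{eq:inv}.

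Changing $V_*$ in $o(L)$ dimensions makes it an exact complement of $\Theta_1^L=\Theta_0^{2L}$ and preserves \eqref{eq:inv}. Hence \eqref{eq:corner} holds exactly for the positive instances of Lemma~\ref{lem:group}. This completes the proof of Theorem~\ref{th:dich}(b).

\subsection{Discussion}
For two users, $G$ has the two edges $s_1t_2$ and $s_2t_1$, so Theorem~\ref{th:path}(b) applies. The segments $\{s_1\}$ and $\{s_1,t_2\}$ are the private and common streams of user 1. At $t_1$, the relevant spaces are $H_{11}\ker H_{21}$, $\operatorname{im}H_{11}$ and $\operatorname{im}H_{12}$. When $R_1$ is the sum of its two stream weights, \eqref{eq:path} says that the streams confined to $B$ have total weight at most $\dim B$. This has the form of the full rank conditions in \cite{Xu}.

Theorem~\ref{th:path}(b) also covers the line network of Wyner \cite{Wyner}, in which $t_i$ hears $s_{i-1},s_i,s_{i+1}$, for any number of users and any matrices. Part (a) covers every binary three-user channel with at least one zero cross matrix.

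The fully connected three-user graph is a hexagon, with largest eigenvalue $2$. For $K\ge4$ the fully connected graph is wild. A star with $k$ leaves has largest eigenvalue $\sqrt k$. Thus the linear capacity region of the MIMO many-to-one channel is computable with four interferers, while membership in it is undecidable with five. The same threshold holds for the one-to-many channel.

\begin{example}
Theorem~\ref{th:path}(a) fails over $\F_p$ for every odd prime $p$. We use the finite field version of a channel from \cite{WSV}:
\[
y_1=x_1,\qquad y_2=x_1-x_2,\qquad y_3=x_1+x_2+x_3 .
\]
Its interference graph is a union of paths. Every linear code has $k_1+k_2=\dim(V_1+V_2)\le L-k_3$, so its sum rate is at most $1$.

Now let $X_3$ be uniform, and let $X_1,X_2\in\{0,1\}$ be independent, each equal to $1$ with probability $\epsilon$. Treating interference as noise gives the sum rate
\begin{multline*}
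1+H(X_1-X_2)-H(X_1+X_2)\\
=1+2\epsilon\log_p2+O(\epsilon^2\log(1/\epsilon)),
\end{multline*}
which exceeds $1$ for small $\epsilon$.
\end{example}

\section{Application to Multiple-Unicast Networks}\label{sec:nc}
Consider a directed acyclic network with $K$ unicast sessions. Fix a memoryless linear code over a finite field at the intermediate nodes, for instance one drawn at random as in \cite{Xu}. The transfer matrices form a linear deterministic IC. Let $G$ contain the edge $s_jt_i$, $i\ne j$, whenever $t_i$ is reachable from $s_j$. The channel is on $G$ for every choice of coding coefficients, so Theorems~\ref{th:path} and~\ref{th:dich} give the following.

\begin{corollary}
Keep the code at the intermediate nodes fixed. If $G$ is tame, the optimal rate region of linear precoding is a computable rational polytope. If $G$ is a union of paths and the field has characteristic two, then \eqref{eq:path}, applied over $\F_2$, is the optimal region among all codes at the sources and destinations.
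\end{corollary}

These regions are achievable for the network. Its capacity region may be larger, since the intermediate nodes could use a better code.

\subsection{Comparison with Existing Results}
The region of \cite{Xu} concerns two sessions. The results of \cite{Meng} concern the symmetric rate of three sessions whose terminals are attached by single edges, and allow the coding coefficients to vary over time. Here the coefficients are fixed, while the number of sessions and the cut sizes are arbitrary.

A scalar three-user channel over $\F_{p^m}$, as in \cite{KJ}, is an $m\times m$ channel over $\F_p$ on the hexagon. Theorem~\ref{th:dich}(a) computes its whole $\F_p$-linear region for every choice of coefficients. On the hexagon our result allows all matrices but only linear codes, whereas the converses of \cite{WGJ,Zeng} allow all codes but assume generic matrices.

\section{Conclusion}\label{sec:end}
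We have found the Shannon capacity region of all MIMO linear deterministic ICs over finite fields of characteristic two whose interference graph is a union of paths. We have also shown that, over a finite field or $\mathbb Q$, membership in the linear capacity region is decidable for all channels on a graph exactly when the graph is tame.

The dichotomy concerns linear codes only, and its negative half concerns exact membership rather than approximation. We have not determined the Shannon capacity on cycles. In particular, we do not know whether linear precoding is optimal for every fully connected binary three-user MIMO channel.

\appendices
\section{Some Useful Facts}\label{app:facts}
\begin{fact}[\cite{FR,IQS}]\label{f:nc}
Let $\mathcal A$ be a linear space of matrices over an algebraically closed field $\F$. Let $\mu$ be the minimum of $\operatorname{codim}S+\dim\mathcal AS$ over subspaces $S$ of the domain, where $\mathcal AS=\sum_{A\in\mathcal A}AS$. Then for some $d$, and hence for all its multiples, $\mathcal A\otimes\F^{d\times d}$ contains a matrix of rank $d\mu$.
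\end{fact}

\begin{fact}[\cite{Gabriel}]\label{f:dynkin}
A Dynkin graph has finitely many indecomposable patterns, one for each positive root. Their endomorphisms are scalars, and they are obtained from simple patterns by reflection functors.
\end{fact}

\begin{fact}[\cite{DR,CB}]\label{f:euclid}
On an extended Dynkin graph, let $\delta$ be the smallest positive integer vector with $2\delta_v=\sum_{w\sim v}\delta_w$. Define
\[
\langle a,b\rangle=\sum_va_vb_v-\sum_{\text{edges }st}a_sb_t,
\]
where a pattern inside the brackets stands for its dimension vector. An indecomposable $U$ is \emph{preprojective}, \emph{regular} or \emph{preinjective} according as $\langle U,\delta\rangle$ is positive, zero or negative. The same names apply to direct sums of one kind.
\begin{itemize}
\item[(i)] The nonregular indecomposables form finitely many sequences $U_0,U_1,\dots$ with $\underline U_k=\underline U_0+k\kappa\delta$, where the integer $\kappa\ge1$ depends on the sequence. They are obtained from simple patterns by reflection functors.
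\item[(ii)] The regular patterns are closed under kernels, cokernels and extensions. They split into \emph{tubes}, with no nonzero maps between different tubes. A tube has finitely many simple objects, cyclically ordered, whose number is its \emph{period}. It has one indecomposable for each simple socle and each length. This object has a unique composition series in the tube, whose factors follow the cyclic order. At most three tubes have period above one, and their simple objects have endomorphism ring $\F$. If $\F$ is algebraically closed, the dimension vectors of the simple objects of each tube sum to $\delta$.
\item[(iii)] For indecomposables, $\hom(N,U)\ge\langle N,U\rangle^+$, with equality unless both lie in one tube. If $U$ is regular, then $\hom(N,U)=\langle N,U\rangle$ for preprojective $N$, and $\hom(N,U)=0$ for preinjective $N$.
\end{itemize}
\end{fact}

\section{Proof of Lemma \ref{lem:hom}}\label{app:hom}
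For a pattern $U$, put
\[
\mathcal E=\bigoplus_vM_v^*\otimes U_v,\qquad
\mathcal F=\bigoplus_{\text{edges }s_jt_k}M_{t_k}^*\otimes U_{s_j}.
\]
The space $\mathcal E$ is dual to the space of all families of maps $f_v:U_v\to M_v$. Define $\Delta:\mathcal F\to\mathcal E$, on the summand of the edge $s_jt_k$, by
\[
\Delta(\phi\otimes v)=\phi H_{kj}\otimes v-\phi\otimes U_{kj}v .
\]
Its image is the annihilator of $\Hom(U,M)$, so $\rank\Delta=\dim\mathcal E-\hom(U,M)$.

Let $\phi_1,\dots,\phi_c$ be a basis of the functionals that vanish on $B$. Then $\Omega_i(f)(v,w)\in B$ for all $f$ exactly when $\phi_lH_{ii}\otimes v+\phi_l\otimes w\in\operatorname{im}\Delta$ for all $l$. Define $\Psi:U_{s_i}\oplus U_{t_i}\oplus\mathcal F^c\to\mathcal E^c$ by
\[
\Psi(v,w,\zeta_1,\dots,\zeta_c)=(\phi_lH_{ii}\otimes v+\phi_l\otimes w+\Delta\zeta_l)_{l}.
\]
It follows that $\rho_i(U,B)=\rank\Psi-c\rank\Delta$.

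After choosing bases in $M$, an element of the domain of $\Psi$ is a list of at most $2+K^2\nu^2$ vectors of $U$, where $\nu=\max_kn_k$. The condition $\Psi=0$ is a system of linear relations among these vectors and their images under the edge maps. Its coefficients do not depend on $U$. Let $N$ be the pattern presented by these generators and relations. Then $\ker\Psi=\Hom(N,U)$. Each generator spans a subpattern of total dimension at most $K$, so $|N|\le K(2+K^2\nu^2)$.

Finally, $\dim U_{t_i}$, $\dim\mathcal E$ and the dimension of the domain of $\Psi$ are linear in $\underline U$. Substituting the two ranks proves the lemma.

\section{Proof of Lemma \ref{lem:group}}\label{app:group}
There is a finitely presented solvable group with an undecidable word problem \cite{Kh}. Given a word $\omega$, introduce noncommuting unknowns for the generators and their inverses. Impose the inverse relations and the defining relations of the group. With four more unknowns, also impose
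\begin{equation}\label{eq:word}
\eta_1(\omega-1)\eta_2+\eta_3(\omega-1)\eta_4=1 .
\end{equation}
Naming partial products turns this into a finite system of equations $\sum_{k,l=0}^m\gamma_{kl}\xi_k\xi_l=0$, with $\xi_0=1$. Call the system \emph{almost solvable} if, along a sequence of $L\times L$ matrices over $\F$, every left side has rank $o(L)$.

If $\omega=1$ in the group, then $\omega-1$ lies in the ideal generated by the group relations. It would have rank $o(L)$, which contradicts \eqref{eq:word}. So the system is not almost solvable.

If $\omega\ne1$, we use that solvable groups are amenable. On F{\o}lner sets of size $L$, the generators act by permutations that obey the relations outside $o(L)$ points, while $\omega$ fixes only $o(L)$ points. The rank of $\omega-1$ is $L$ minus the number of cycles, which is at least $L/2-o(L)$. We can therefore make the two terms in \eqref{eq:word} disjoint coordinate projections of total rank $L-o(L)$. So the system is almost solvable.

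Now let $E_0$ have coordinates $a_k$ and $c_{kl}$, for $0\le k,l\le m$, and let $\Theta_0=\{a_0=c_{00}=0\}$. The maps $b_1,\dots,b_r$ are of two kinds, with all unspecified output coordinates equal to zero:
\begin{itemize}
\item for each $l$, the map whose output has $a_k=c_{kl}$ for all $k$;
\item for each linear form $c_{0l}-c_{l0}$, and for each form $\sum\gamma_{kl}c_{kl}$ from the system, the map that places its value in the coordinate $a_1$.
\end{itemize}

Suppose that the system is almost solvable. Take
\[
V_*=\{a_k=\xi_kv,\ c_{kl}=\xi_k\xi_lv':\ v,v'\in\F^L\}.
\]
This is a complement of $\Theta_0^L$. Maps of the first kind preserve it, and maps of the second kind have rank $o(L)$ on it. Thus \eqref{eq:inv} holds.

Conversely, suppose that $V_*$ is a complement satisfying \eqref{eq:inv}. It is a graph over the coordinates $(a_0,c_{00})$. Define $\xi_kv$ as the coordinate $a_k$ of its vector over $(v,0)$. Define $\theta_{kl}v$ as the coordinate $c_{kl}$ of its vector over $(0,v)$. Write $\approx$ for equality up to rank $o(L)$.

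Applying the maps of the first kind to the vectors over $(0,v)$ gives $\theta_{kl}\approx\xi_k\theta_{0l}$, and in particular $\theta_{k0}\approx\xi_k$. The maps of the second kind take values in $\Theta_0^L$, which meets $V_*$ only in zero. Hence $\theta_{0l}\approx\theta_{l0}$ and $\sum\gamma_{kl}\theta_{kl}\approx0$. It follows that $\theta_{kl}\approx\xi_k\xi_l$, and the system is almost solvable.

Thus \eqref{eq:inv} can be met if and only if $\omega\ne1$, which proves the lemma.

\end{document}
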